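\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace,noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\so}{\mathbf{s}_0}
\newcommand{\Ch}{\widehat{\mathbf{C}}}
\newcommand{\SNR}{\widehat{\mathrm{SNR}}}
\newcommand{\DL}{\mathrm{SNR}_{\mathrm{DL}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dc}{\mathring{\delta}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Cram\'er-Type Large Deviations of the SNR of the MVDR Beamformer with Regularized Tyler Estimators}
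\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tails of the signal-to-noise ratio (SNR) of the minimum variance distortionless response (MVDR) beamformer built from the regularized Tyler estimator (RTE). The training data are $n$ compound-Gaussian snapshots whose dimension $N$ is comparable to $n$. The regularization parameter stays away from the ends of its range, and the covariance obeys one nondegeneracy condition that allows proportionally many interferers of arbitrary power. For all levels $s$ within a small fixed relative distance of the typical SNR $\bar s$, the tail probability at $s$ equals $\Phi(-\sqrt{2n\cI(s)})$ up to a relative error $O(|s/\bar s-1|+n^{-1/2})$. The exponent $\cI$ is the stationary value of an explicit function of two scalars. The result extends the known central limit theorem to exponentially small outage probabilities. It implies a Berry--Esseen bound of the optimal order $n^{-1/2}$, and it shows that the Gaussian approximation is accurate up to $o(n^{1/6})$ standard deviations and in general no further. We also prove that the SNR is within relative distance $O(1/n)$, with exponential tails, of that of a diagonally loaded filter trained on Gaussian data. An example shows that the two filters have different exponents at very low SNR levels.
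\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} adaptive MVDR beamformer depends on its training data, so its output SNR is random. What a designer usually has to control is the outage probability, that is, the chance that the SNR falls below a prescribed level. For Gaussian data and the sample covariance matrix, the normalized SNR has a beta distribution \cite{rmb}. No such exact law is available under regularization (see the survey \cite{besson}), and one turns to the regime in which the number of sensors $N$ and the number of snapshots $n$ are both large. In that regime, Mestre and Lagunas \cite{mestre} found a deterministic equivalent for the SNR of the diagonally loaded filter, and Rubio, Mestre and Hachem \cite{rubio} proved a central limit theorem (CLT).

In impulsive noise the sample covariance matrix is commonly replaced by the RTE \cite{pascal}. Couillet and McKay \cite{cm} showed that the RTE is asymptotically a loaded sample covariance matrix. Couillet, Kammoun and Pascal \cite{ckp} showed that bilinear forms of the two matrices agree to order $N^{-1+\epsilon}$. By combining \cite{ckp} with \cite{rubio}, Elkhalil, Kammoun, Al-Naffouri and Alouini \cite[Theorem~1]{source} obtained a CLT for the SNR of the RTE-based beamformer, for white noise and a fixed number of interferers. Theirs is the closest result to ours. Both of its ingredients assume a bounded spectrum, although an interferer of fixed power per sensor creates an eigenvalue of order $N$. Later work gives concentration inequalities for the weights of robust scatter estimators \cite{louart,romanov}. Large deviations have been studied for MMSE receivers \cite{moustakas}, for the optimal cost of penalized regression \cite{bartolucci}, and for the risk of ridgeless regression \cite{zhu}. We know of no published convergence rate or relative tail approximation for the SNR considered in \cite{source}.

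A CLT approximates only those probabilities that stay bounded away from zero. We replace it by an approximation with a controlled \emph{relative} error that is valid down to probabilities $e^{-cn}$. The range and the error are the same as in the Cram\'er--Petrov theorem for independent sums \cite[Ch.~VIII]{petrov}, and the exponent is explicit. The noise may be colored, the number of interferers may be proportional to $N$, and their powers are unrestricted; the precise requirement is Assumption~\ref{as}. The levels covered form a neighborhood of the typical SNR whose relative width does not shrink with $n$. We do not compute this width, and we do not treat the fixed-$N$ regime that is also studied in \cite{source}.

Section II sets up the model, and Section III states the results. Section IV gives two examples that mark their limits, and Section V concludes. The proofs are in the appendices.

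\emph{Notations:} We write $(\cdot)^t$ for the transpose, $(\cdot)^*$ for the adjoint, and $\tr_n=\frac1n\tr$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the Euclidean or spectral norm, the Frobenius norm and the $\ell^p$ norm. The vectors $e_j$ form the canonical basis, $\mathbf 1$ is the all-ones vector, and $\Phi$ is the standard normal distribution function. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on the number $\kappa$ in Assumption~\ref{as} and may change from line to line.

\section{MVDR Filtering in Impulsive Noise}
\subsection{Noise Model}
The signal of interest has a deterministic steering vector $\so\in\mathbb C^N\setminus\{0\}$. The receiver holds $n$ signal-free snapshots
\[
\mathbf x_i=\sqrt{\tau_i}\,\Sig^{1/2}\mathbf w_i,\qquad i=1,\dots,n .
\]
Here $\Sig$ is positive definite and the $\mathbf w_i$ are independent $\mathcal{CN}(0,\Id)$ vectors. The textures $\tau_i>0$ are arbitrary.

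\subsection{The RTE Beamformer and Its Gaussian Counterpart}
For $\max(0,1-n/N)<\rho<1$, the RTE is the almost surely unique positive definite solution \cite{pascal} of
\begin{equation}\label{rte}
\Ch=\beta\sum_{i=1}^n\frac{\mathbf x_i\mathbf x_i^*}{\mathbf x_i^*\Ch^{-1}\mathbf x_i}+\rho\Id,\qquad \beta=(1-\rho)\frac Nn .
\end{equation}
The beamformer minimizes $\mathbf u^*\Ch\mathbf u$ subject to $\so^*\mathbf u=1$. Its output SNR is
\begin{equation}\label{snr}
\SNR=\frac{(\so^*\Ch^{-1}\so)^2}{\so^*\Ch^{-1}\Sig\Ch^{-1}\so}.
\end{equation}
Put $k_0=1-\beta$, and let $\alpha>0$ be the unique number for which
\[
\Gamma=k_0\Sig(k_0\Sig+\alpha\Id)^{-1}\quad\text{satisfies}\quad\tr_n\Gamma=\beta .
\]
In the notation of \cite{source}, $\alpha=\alpha(\rho)$ and $k_0=1/(1+\delta)$. We denote by $\DL$ the value of \eqref{snr} when $\Ch$ is replaced by $\frac1n\sum_i\Sig^{1/2}\mathbf w_i\mathbf w_i^*\Sig^{1/2}+\alpha\Id$. This is the SNR of a diagonally loaded filter that knows the textures.

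\section{Tail Behaviour of the Output SNR}
Write $g_j=\tr_n\Gamma^j$, so that $g_1=\beta$.
\begin{assumption}\label{as}
For some $\kappa\in(0,1)$, we have $N/n\le1/\kappa$, $\beta\le1-\kappa$ and $g_1-g_2\ge\kappa$.
\end{assumption}
The last condition says that a positive fraction of the eigenvalues of $\Sig$ are comparable to the loading $\alpha$. It places no bound on $\|\Sig\|$ or $\|\Sig^{-1}\|$. For instance, let $\Sig$ be the sum of a noise covariance $\Sig_0$ with condition number $\chi_0$ and any positive semidefinite interference matrix of rank $L$. Then
\begin{equation}\label{class}
g_1-g_2\ge\frac{\rho}{\chi_0}\Big(\beta-\frac Ln\Big).
\end{equation}
Indeed, the eigenvalues of $\Gamma$ are the images of those of $\Sig$ under $f(x)=k_0x/(k_0x+\alpha)$, and their average is $1-\rho$. Hence $1-f(\lambda_{\min}(\Sig_0))\ge\rho$, and $1-f\ge\rho/\chi_0$ on $[0,\|\Sig_0\|]$. This interval contains at least $N-L$ eigenvalues of $\Sig$, and their images sum to at least $n\beta-L$.

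By \eqref{class}, Assumption~\ref{as} holds for large $n$ in the setting of \cite[Theorem~1]{source}, where $\chi_0=1$ and $L$ is fixed, whenever $N/n\to c_\infty\in(0,\infty)$ and $\rho$ is fixed in $(\max(0,1-1/c_\infty),1)$. It continues to hold when $L$ is any fixed fraction, less than one, of $(1-\rho)N$.

\subsection{The Outage Exponent}
For $\Re x>0$, define
\[
\ell(x)=x+\tr_n\log(x\Sig+\alpha\Id),\qquad
\psi(x)=\frac1{\so^*(x\Sig+\alpha\Id)^{-1}\so}.
\]
For a function $f$ analytic near $k_0$, set
\[
f_e=\frac{f(k+\sqrt\theta)+f(k-\sqrt\theta)}2,\qquad
f_o=\frac{f(k+\sqrt\theta)-f(k-\sqrt\theta)}{2\sqrt\theta}.
\]
These are analytic in $(k,\theta)$ near $(k_0,0)$. If $f$ is real on the real axis, they are real for $\theta$ of either sign. The exponent will be a stationary value of
\begin{equation}\label{action}
\cA(k,\theta;s)=2\ell_e-\log\big(k^2-\theta+s\theta\psi_o\big)-2\ell(k_0)+2\log k_0 .
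\end{equation}
With all derivatives of $\psi$ evaluated at $k_0$, we also define
\begin{gather*}
m_1=-\frac{k_0\psi''}{2\psi'},\qquad m_2=\frac{k_0^2\psi'''}{6\psi'},\qquad
\bar s=\frac{1-g_2}{\psi'},\qquad\sigma^2=\frac{\cV}{(\psi')^2},\\
\cV=g_4-g_2^2+2(1-g_2)m_2+\frac{2\big(g_3-g_2+(1-g_2)m_1\big)^2}{1-g_2}.
\end{gather*}
The numbers $\bar s$ and $\sigma^2$ are the centering and the variance of \cite[Theorem~1]{rubio} and \cite[Theorem~1]{source}, written in a different form.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as}, there are $c',c''>0$, depending only on $\kappa$, such that for $|s/\bar s-1|\le c''$ the function $\cA(\cdot,\cdot\,;s)$ has exactly one stationary point with $|k-k_0|+|\theta|\le c'$. Its value $\cI(s)$ at that point is analytic in $s$, and
\[
\cI(\bar s)=\cI'(\bar s)=0,\qquad\cI''(\bar s)=\sigma^{-2},\qquad c\le\sigma/\bar s\le C,\qquad\bar s^{\,j}|\cI^{(j)}(s)|\le C\quad(j\le4).
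\]
\end{lemma}
\begin{proof}The proof is in Appendix A.\end{proof}

\subsection{Main Results}
\begin{theorem}\label{th:main}
For each $\kappa\in(0,1)$ there are $\varepsilon,C,n_0>0$ such that, under Assumption~\ref{as} and for $n\ge n_0$,
\begin{equation}\label{main}
\left|\frac{\PP(\SNR\le s)}{\Phi\big(-\sqrt{2n\cI(s)}\big)}-1\right|
\le C\Big(\Big|\frac s{\bar s}-1\Big|+\frac1{\sqrt n}\Big)
\qquad\text{for all }(1-\varepsilon)\bar s\le s\le\bar s .
\end{equation}
The same bound holds for $\PP(\SNR\ge s)$ when $\bar s\le s\le(1+\varepsilon)\bar s$. Both statements also hold for $\DL$.
\end{theorem}
\begin{proof}The proof is in Appendix B.\end{proof}

The approximation is therefore asymptotically exact at any distance of $o(\sqrt n)$ standard deviations. At a small fixed relative loss, it shows that the outage probability has the exact order $n^{-1/2}e^{-n\cI(s)}$. Replacing $\cI$ by its quadratic Taylor polynomial gives a quantitative form of the CLT in \cite{source}.

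\begin{corollary}\label{cor}
Let $Q_{N,n}=\sqrt n(\SNR-\bar s)/\sigma$. Under Assumption~\ref{as} and for $n\ge n_0(\kappa)$,
\[
\frac{\PP(\pm Q_{N,n}\ge x)}{\Phi(-x)}=1+O\Big(\frac{1+x^3}{\sqrt n}\Big)\quad(0\le x\le n^{1/6}),\qquad
\sup_x|\PP(Q_{N,n}\le x)-\Phi(x)|\le\frac C{\sqrt n}.
\]
Along any sequence with $\kappa$ fixed and $\liminf|\sigma^3\cI'''(\bar s)|>0$, the supremum has exact order $n^{-1/2}$, and the ratio does not tend to $1$ at $x=n^{1/6}$.
\end{corollary}

Our second theorem compares the two filters on the same data. For the SNR, it replaces the almost sure rate $N^{-1+\epsilon}$ that \cite{ckp} gives for bilinear forms by the rate $1/n$ with an exponential tail.

\begin{theorem}\label{th:coupling}
Under Assumption~\ref{as}, for $0\le u\le n$,
\[
\PP\big(n\,|\DL/\SNR-1|>u\big)\le Ce^{-cu}.
\]
\end{theorem}
\begin{proof}Corollary~\ref{cor} and Theorem~\ref{th:coupling} are proved in Appendix C.\end{proof}

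\section{Examples}
Take $\Sig=\Id$, $\|\so\|=1$ and a fixed ratio $\gamma=N/n$. Then $\alpha=k_0\rho/(1-\rho)$ and, up to an additive constant,
\[
\cA=2k+\gamma\log\big((k+\alpha)^2-\theta\big)-\log\big(k^2-(1-s)\theta\big).
\]
Suppose first that $\gamma<1$. This expression is analytic in $\rho$ at $\rho=0$, where its stationary point is $k=1-\gamma$, $\theta=(1-\gamma)(1-\gamma-s)/(1-s)$. The stationary value is
\[
\cI(s)=(1-\gamma)\log\frac{1-\gamma}s+\gamma\log\frac\gamma{1-s},
\]
which is the exponent of the beta law in \cite{rmb}. The stationary point is nondegenerate at $s=\bar s$, by \eqref{hess} below and $\cV=\gamma(1-\gamma)$. Hence $\cI'''(\bar s)\to2\gamma^{-2}-2(1-\gamma)^{-2}$ as $\rho\to0$. For $\gamma\neq\frac12$ and a small fixed $\rho>0$, the last part of Corollary~\ref{cor} applies. Neither the rate $n^{-1/2}$ nor the Gaussian range $o(n^{1/6})$ can therefore be improved in general.

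Theorem~\ref{th:main} gives the robust filter and the Gaussian filter the same exponent. The next example shows that no such statement can hold at all levels.

\begin{proposition}\label{prop}
Let $\Sig=\Id$, $\|\so\|=1$, $N=2n\ge4$ and $\rho=3/4$. For every $0<s\le1$,
\[
\PP(\SNR\le s)\ge(s/1025)^{8n},\qquad\PP(\DL\le s)\le2^ne^{-\frac{3n}4(1/s-1)}.
\]
\end{proposition}
\begin{proof}The proof is in Appendix D.\end{proof}
As $s\to0$, the exponent of the RTE grows at most like $\log(1/s)$, while that of the Gaussian filter grows at least like $1/s$. The difference arises because a few nearly collinear snapshots receive very large weights in \eqref{rte}.

\section{Conclusion}
Under Assumption~\ref{as}, we have approximated the tails of the SNR of the RTE-based MVDR beamformer with a controlled relative error, from the central range to small fixed relative losses. Evaluating the approximation requires solving two scalar equations. In this range, the robust filter has the same outage exponent as a diagonally loaded filter that knows the textures. At very low levels the exponents can differ, and that of the RTE remains to be determined.

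\section*{Appendix A\\Proof of Lemma \ref{lem:exp}}
We first fix notation for all the proofs. Let
\[
X=n^{-1/2}[\mathbf w_1,\dots,\mathbf w_n],\quad S=XX^*,\quad T=\alpha\Sig^{-1},\quad M=S+T,\quad b=\Sig^{-1/2}\so .
\]
For a positive definite matrix $A$, put
\[
v[A]=\frac{A^{-1}b}{b^*A^{-1}b},\qquad A^\flat=A^{-1}-\frac{A^{-1}bb^*A^{-1}}{b^*A^{-1}b}.
\]
A covariance estimate proportional to $\Sig^{1/2}A\Sig^{1/2}$ has output SNR $\|v[A]\|^{-2}$. We have $0\preceq A^\flat\preceq A^{-1}$, $\ker A^\flat=\mathbb Cb$ and $A^\flat A=\Id-v[A]b^*$. It follows that
\begin{equation}\label{res}
A^\flat-B^\flat=-A^\flat(A-B)B^\flat,\qquad v[A]-v[B]=-A^\flat(A-B)v[B].
\end{equation}
Set $R=(k_0\Id+T)^\flat$ and $v_0=v[k_0\Id+T]$. Since $\psi(x)=1/b^*(x\Id+T)^{-1}b$, we have $\psi'(k_0)=\|v_0\|^2$. All statements are invariant under rescaling $\so$ together with the level $s$, so we assume $\|v_0\|=1$.

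Let $v(x)=v[x\Id+T]$. For $x,y>0$, the relation $(x\Id+T)v(x)=\psi(x)b$ gives $\psi(x)-\psi(y)=(x-y)v(y)^*v(x)$. By \eqref{res} and analytic continuation, for complex $x,y$ at distance less than $k_0$ from $k_0$,
\begin{equation}\label{dd}
v(x)=(\Id+(x-k_0)R)^{-1}v_0,\qquad
\frac{\psi(x)-\psi(y)}{x-y}=v_0^*(\Id+(y-k_0)R)^{-1}v(x).
\end{equation}
In particular, $m_j=v_0^*(k_0R)^jv_0\in[0,1]$ and $m_2\ge m_1^2$. Moreover, $\psi-\psi(k_0)$ and $\ell-\ell(k_0)$ are $O(1)$ on the disc $|x-k_0|\le k_0/2$. The derivatives of $\cA$ of any fixed order are thus $O(1)$ in a neighborhood of $(k_0,0;\bar s)$ of radius $c$.

Expansion in $\theta$ gives, up to a constant and with all functions evaluated at $k$,
\[
\cA=2(\ell-\log k)+\theta\Big[\ell''+\frac{1-s\psi'}{k^2}\Big]
+\theta^2\Big[\frac{\ell^{(4)}}{12}-\frac{s\psi'''}{6k^2}+\frac{(1-s\psi')^2}{2k^4}\Big]+O(|\theta|^3).
\]
At $k_0$ we have $\ell'=1/k_0$ and $\ell^{(j)}=(-1)^{j-1}(j-1)!\,g_j/k_0^j$ for $j\ge2$. Hence $(k_0,0)$ is stationary when $s=\bar s$. At this point, $\cA=\cA_s=\cA_{ss}=\cA_{ks}=0$, $\cA_{\theta s}=-k_0^{-2}$, and
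\[
\cA_{kk}=\frac{2(1-g_2)}{k_0^2},\quad
\cA_{k\theta}=\frac{2(g_3-g_2+(1-g_2)m_1)}{k_0^3},\quad
\cA_{\theta\theta}=\frac{g_2^2-g_4-2(1-g_2)m_2}{k_0^4}.
\]
Consequently,
\begin{equation}\label{hess}
\cA_{\theta\theta}-\cA_{k\theta}^2/\cA_{kk}=-\cV/k_0^4 .
\end{equation}
To bound $\cV$ from below, let $a=(1-g_2)m_1$ and $d=g_2-g_3$. We use $m_2\ge m_1^2$ and $2a^2+2(a-d)^2\ge d^2$, and then $d^2/(1-g_2)\ge2g_2d-g_2^2(1-g_2)$. This yields
\[
\cV\ge g_4-g_2^2+\frac{d^2}{1-g_2}\ge g_4-2g_2g_3+g_2^3\ge\frac{(g_3-g_2^2)^2}{g_2}\ge g_2^3\Big(\frac1\beta-1\Big)^2\ge\kappa^{11}.
\]
The last three steps use the Cauchy--Schwarz inequalities $g_4\ge g_3^2/g_2$, $g_3\ge g_2^2/\beta$ and $g_2\ge\beta^2n/N\ge\kappa^3$.

Since $1-g_2\ge\kappa$, the Hessian in $(k,\theta)$ has an inverse of norm $O(1)$. The implicit function theorem gives a locally unique analytic stationary point, with derivatives $O(1)$, on a neighborhood that depends only on $\kappa$. Finally, $\cI'=\cA_s$ along the stationary point, and \eqref{hess} gives $\cI''(\bar s)=1/\cV$. \hfill$\square$

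\section*{Appendix B\\Proof of Theorem \ref{th:main}}
We work with the output noise power $\hat q=1/\SNR$ and write
\[
\bar q=1/\bar s,\qquad\Lambda(q)=\cI(1/q),\qquad w(q)=\operatorname{sgn}(q-\bar q)\sqrt{2n\Lambda(q)} .
\]
By Lemma~\ref{lem:exp}, $\Lambda(\bar q)=\Lambda'(\bar q)=0$, and near $\bar q$ we have $c\le\Lambda''\le C$ and $|\Lambda'''|\le C$. Throughout, $n$ is large and $|q-\bar q|$ is small, both in terms of $\kappa$. Put
\[
Q=M^\flat,\qquad v=v[M],\qquad z=Qv,\qquad P=X^*M^{-1}X,\qquad\Delta=\tr P-n\beta .
\]
Thus $\DL=\|v\|^{-2}$ and $0\preceq P\preceq\Id$.

After a preliminary step, the proof uses three ingredients. The first compares $\hat q$ with $\|v\|^2$ conditionally on $S$. The second computes the mean of $\|v\|^2$ under an exponential change of measure. The third converts such a mean into a tail estimate.

\subsection*{1) A good event}
\begin{lemma}\label{lem:good}
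There is $C_0=C_0(\kappa)$ such that the event
\[
\cG=\{\|X\|\le C_0,\ M\succeq\Id/C_0,\ \tr_n(P-P^2)\ge1/C_0\},
\]
which is determined by $S$, has probability at least $1-Ce^{-cn}$. On $\cG$ we have $c\le\|v\|\le C$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $T$, with eigenvalues $T_1\le\dots\le T_N$. Let $n_1$ and $n_2$ count the eigenvalues of $\Gamma=k_0(k_0\Id+T)^{-1}$ in $(1-\kappa^2/4,1)$ and in $[\kappa^2/4,1-\kappa^2/4]$, respectively. From $g_1\le1-\kappa$ we get $n_1\le(1-\kappa/2)n$. From $\kappa n\le\tr(\Gamma-\Gamma^2)\le\kappa^2N/4+n_2/4$ we get $n_2\ge3\kappa n$. With $n_3=\lfloor\kappa n/4\rfloor$, it follows that $T_j\ge c$ for $j>n_1$ and $T_j\le C$ for $j\le n_1+n_3$.

Let $X_1$ consist of the first $n_1+n_3\le(1-\kappa/4)n$ rows of $X$. The extreme singular values of a $\lfloor yn\rfloor\times n$ matrix with independent $\mathcal{CN}(0,1/n)$ entries converge to $|1\pm\sqrt y|$ \cite[Ch.~5]{bs}. By monotonicity in the number of rows and Gaussian concentration, $\|X\|\le C$ and $X_1X_1^*\succeq c\Id$ with probability at least $1-Ce^{-cn}$.

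On this event, split a vector as $y=(y_1,y_2)$ according to the rows of $X_1$. Then $c\|y_2\|^2\le y^*Ty$ and $c\|y_1\|\le\|X^*y\|+C\|y_2\|$, so $M\succeq c\Id$. Next, $P=Y(\Id+Y)^{-1}$ with $Y=X^*T^{-1}X$. We have $Y\succeq cX_1^*X_1$, and $Y$ is a matrix of rank at most $n_1$ plus a matrix of norm $O(1)$. So $Y$ has at least $n_3$ eigenvalues in $[c,C]$, which gives $\tr_n(P-P^2)\ge c$. The bounds on $\|v\|$ follow from \eqref{res}, applied in both orders to $M$ and $k_0\Id+T$.
\end{proof}

\subsection*{2) First ingredient: a conditional comparison of the two filters}
\begin{lemma}\label{lem:cond}
On $\cG\cap\{|\Delta|\le\sqrt n\}$, for every $u\ge0$,
\[
\PP\big(n\,|\hat q-\|v\|^2|>C(1+|\Delta|+u)\,\big|\,S\big)\le e^{-u}+Ce^{-cn}.
\]
\end{lemma}
The extremal-weight argument below comes from \cite{cm}, and the idea of expanding the weights to first order and averaging their fluctuations comes from \cite{ckp}. The logarithmic parametrization of the weights is familiar from frame scaling \cite{barthe}. Here the averaging is carried out over the unitary group, with $S$ held fixed.

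We use the following concentration inequality \cite[Theorem~5.17]{meckes}. If $U$ is an $m\times m$ Haar unitary matrix and $f$ is real and $1$-Lipschitz for $\|\cdot\|_F$, then
\begin{equation}\label{haar}
\PP\big(|f(U)-\E f(U)|>C\sqrt{u/m}\big)\le2e^{-u}.
\end{equation}
Let $y$ be a unit vector and $a=U^*y$. Since $\E|a_j|^4\le2/m^2$, with probability at least $1-2e^{-u}$ we have
\begin{equation}\label{l4}
\|a\|_4^2\le C(m^{-1/2}+u/m).
\end{equation}
Now let $B$ be Hermitian, with $\|B\|\le1$ and $|\tr B|\le1$. We claim that
\begin{equation}\label{avg}
\PP\Big(\Big|\sum_j|a_j|^2(U^*BU)_{jj}\Big|>\frac{C(1+u)}m\Big)\le4e^{-u}.
\end{equation}
To see this, replace $U$ by $U'U$, where $U'$ is independent and Haar distributed on the stabilizer of $y$. This leaves $a$ unchanged. Given $U$, the sum is $2\|a\|_4^2$-Lipschitz in $U'$. Its conditional mean has modulus at most $\|a\|_4^4+2/(m-1)$, because
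\[
\E\,U'^*BU'=(y^*By)yy^*+\frac{\tr B-y^*By}{m-1}(\Id-yy^*).
\]
By \eqref{haar}, the sum is $O(\|a\|_4^4+(1+u)/m)$ with probability at least $1-2e^{-u}$. On the event \eqref{l4}, $\|a\|_4^4\le\min\{1,C(1/m+u^2/m^2)\}\le C(1+u)/m$. This proves \eqref{avg}.

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
It suffices to treat $u\le n$ and to obtain $Ce^{-u}$ in place of $e^{-u}$. For an independent Haar unitary $U$, the pairs $(S,X)$ and $(S,XU)$ have the same law. We therefore fix a matrix in the stated event and let $X$ be its product with $U$. This conjugates $P$ by $U$ and leaves $v$, $z$ and $\Delta$ fixed. Define
\[
\delta_i=P_{ii}-\beta,\qquad\dc_i=P_{ii}-\tr_nP=\delta_i-\Delta/n,\qquad\zeta_i=\sum_{j\ne i}|P_{ij}|^2\dc_j,
\]
and put $\nu=1/(2C_0)$. By \eqref{haar}, $\E\dc_i^{\,4}\le C/n^2$. Again by \eqref{haar}, outside an event of probability $Ce^{-cn}$,
\begin{equation}\label{H}
\min_i(P-P^2)_{ii}\ge\nu,\qquad\|\delta\|_\infty\le\nu^2/12,\qquad\|\dc\|_2\le C .
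\end{equation}
Steps 1--3 are deterministic and assume \eqref{H}.

\emph{Step 1: a first bound on the weights.}
For $t\in\mathbb R^n$, let $D_t=\diag(t)$ and
\[
M(t)=Xe^{D_t}X^*+T,\qquad P(t)=e^{D_t/2}X^*M(t)^{-1}Xe^{D_t/2}.
\]
Equation \eqref{rte} says that $(\alpha/\rho)\Sig^{-1/2}\Ch\Sig^{-1/2}=M(t)$ for a vector $t$ with $P(t)_{ii}=\beta$ for all $i$. Fix this $t$. Then $\hat q=\|v[M(t)]\|^2$.

Suppose that the largest coordinate $t_i$ is positive. Since $M(t)\preceq M(t_i\mathbf1)$, we have $\beta\ge P(t_i\mathbf1)_{ii}$. With $Y=X^*T^{-1}X$,
\[
P(t_i\mathbf1)-P=\int_0^{t_i}e^xY(\Id+e^xY)^{-2}dx\succeq(1-e^{-t_i})(P-P^2).
\]
Hence $(1-e^{-t_i})\nu\le\|\delta\|_\infty$. In the same way, a negative smallest coordinate satisfies $(1-e^{t_i})\nu\le\|\delta\|_\infty$. Therefore $\|t\|_\infty\le\nu/6$.

\emph{Step 2: linearization of the weights.}
Along the path $P_x=P(xt)$, $0\le x\le1$,
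\begin{equation}\label{flow}
\partial_xP_x=\tfrac12\big[(\Id-P_x)D_tP_x+P_xD_t(\Id-P_x)\big].
\end{equation}
The Schatten $p$-norm of this matrix is at most $\|t\|_p$. The case $p=\infty$ gives $(P_x-P_x^2)_{ii}\ge\nu/2$. The case $p=4$, one more differentiation and H\"older's inequality give $\|\partial_x^2P_x\|_F\le C\|t\|_4^2$.

The diagonal of \eqref{flow} is the vector $H_xt$, where $(H_x)_{ij}=(P_x)_{ii}1_{i=j}-|(P_x)_{ij}|^2$. The matrix $H_x$ is symmetric, has nonpositive off-diagonal entries, and has row sums $(P_x-P_x^2)_{ii}\ge\nu/2$. The same holds for $\bar H=\int_0^1H_x\,dx$. By diagonal dominance, their inverses have norm at most $2/\nu$ on $\ell^\infty$, and hence on every $\ell^p$ by symmetry and interpolation. Since $\bar Ht=-\delta$, this and Taylor's formula give
\[
\|t\|_4\le C\|\delta\|_4,\qquad\|H_0t+\delta\|_2\le C\|\delta\|_4^2 .
\]
Now
\[
H_0\Big(t+\frac{\dc}{\beta k_0}\Big)=(H_0t+\delta)-\frac\Delta n\mathbf1+\frac{(H_0-\beta k_0\Id)\dc}{\beta k_0}.
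\]
The $i$th entry of $(H_0-\beta k_0\Id)\dc$ is $(P_{ii}-P_{ii}^2-\beta k_0)\dc_i-\zeta_i$, and $|P_{ii}-P_{ii}^2-\beta k_0|\le|\delta_i|$. Also, $\|\delta\|_4^2\le2\|\dc\|_4^2+2|\Delta|/\sqrt n$. We conclude that
\begin{equation}\label{tlin}
\|t\|_4^2+\Big\|t+\frac{\dc}{\beta k_0}\Big\|_2\le C\mathcal R,\qquad
\mathcal R=\|\dc\|_4^2+\frac{|\Delta|}{\sqrt n}+\|\zeta\|_2 .
\end{equation}
The symmetric matrix $(|P_{ij}|^2)_{i\neq j}$ has row sums at most one, so $\|\zeta\|_2\le\|\dc\|_2$. Hence $\mathcal R\le C$.

\emph{Step 3: linearization of the noise power.}
Let $a=X^*v$, $a'=X^*z$, $\mathcal D=e^{D_t}-\Id$ and $\mathcal N=\|a\|_4^2+\|a'\|_4^2$. By \eqref{res},
\[
v[M(t)]=v-M(t)^\flat X\mathcal Da,\qquad M(t)^\flat v=z-M(t)^\flat X\mathcal Da' .
\]
Step 1 gives $\|M(t)^\flat\|\le C$, and $\|\mathcal Da\|^2+\|\mathcal Da'\|^2\le C\mathcal N\|t\|_4^2$. Put $f_i=2\Re(\overline{a'_i}a_i)$, so that $\|f\|_2\le\mathcal N$. Expanding the square gives $\hat q-\|v\|^2=-\sum_if_it_i+O(\mathcal N\|t\|_4^2)$. Together with \eqref{tlin}, this yields
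\begin{equation}\label{qlin}
|\hat q-\|v\|^2|\le C\Big|\sum_if_i\dc_i\Big|+C\mathcal N\mathcal R .
\end{equation}

\emph{Step 4: averaging.}
The vector $\dc$ is the diagonal of $B=P-(\tr_nP)\Id$, and $2f_i=|a_i+a_i'|^2-|a_i-a_i'|^2$. By \eqref{avg}, the sum in \eqref{qlin} is $O((1+u)/n)$ with probability at least $1-Ce^{-u}$.

Next fix $i$, and multiply $U$ on the right by an independent Haar element of the stabilizer of $e_i$. Given $U$, the variable $\zeta_i$ then has the form in \eqref{avg}, with $m=n-1$. The vector involved is the off-diagonal part of the $i$th column of $P$, of norm at most one. The matrix is $B$ without its $i$th row and column, of trace $-\dc_i\in[-1,1]$. Thus $(\E|\zeta_i|^p)^{1/p}\le Cp/n$ for $p\ge2$, and Minkowski's inequality gives $(\E\|\zeta\|_2^p)^{1/p}\le Cp/\sqrt n$.

Apply Markov's inequality with $p=2+u$ to $\|\zeta\|_2$, then \eqref{haar} to the $2$-Lipschitz function $\|\dc\|_4$, and \eqref{l4} to $a$ and $a'$. Outside an event of probability $Ce^{-u}+Ce^{-cn}$, we obtain
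\[
\mathcal N\le C\Big(\frac1{\sqrt n}+\frac un\Big),\qquad
\mathcal R\le C\min\Big\{1,\frac{1+|\Delta|+u}{\sqrt n}\Big\}.
\]
Then $\mathcal N\mathcal R\le C(1+|\Delta|+u)/n$, and \eqref{qlin} completes the proof.
\end{proof}

\subsection*{3) Second ingredient: the noise power under a tilted measure}
Identify $\mathbb C^{N\times n}$, with the Frobenius norm, with $\mathbb R^{2Nn}$. Call a real function $F(X)$ \emph{regular} if $|F|\le C$ and both $F$ and $\nabla F$ are $C$-Lipschitz. Its tilted measure $\PP_\lambda$ has density $e^{n\lambda F}/\E e^{n\lambda F}$ with respect to $\PP$. For $|\lambda|\le c$, the potential $n(\|X\|_F^2-\lambda F)$ is $n$-strongly convex. The Bakry--\'Emery criterion \cite[Ch.~5]{ledoux} then gives, for every $1$-Lipschitz $f$,
\begin{equation}\label{BE}
\operatorname{Var}_\lambda f\le1/n,\qquad\PP_\lambda(|f-\E_\lambda f|>x)\le2e^{-nx^2/2}.
\end{equation}

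We need a cutoff. Let $d_1$ be the Frobenius distance from $X$ to the convex set $\{\|X\|\le C_0\}$, and let $d_2$ be that from $M$ to $\{A\succeq\Id/C_0\}$. Fix a smooth function $\phi$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Put $\chi=\phi(d_1^2)\phi(4C_0^2d_2^2)$. The squared distance to a closed convex set has a $2$-Lipschitz gradient, so $\chi$ is regular. It equals $1$ near $\cG$ and is supported in
\[
\cG'=\{\|X\|<C_0+1,\ M\succ\Id/(2C_0)\}.
\]
By \eqref{res} and the resolvent identity, $S$, $Q$, $P$, $v$ and $z$ have norm $O(1)$ on $\cG'$. In the Frobenius norm, they are $C$-Lipschitz on $\cG'$ and their second derivatives are $O(1)$. So $\Delta$ is $C\sqrt n$-Lipschitz on $\cG'$, with Hessian $O(\sqrt n)$ and $|\Delta|\le n$. Hence, if
\[
F_0=\chi\|v\|^2,\qquad Z=\chi\sqrt{1+\Delta^2},
\]
then both $F_0$ and $Z/n$ are regular.

\begin{lemma}\label{lem:mean}
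Let $|q-\bar q|\le c$ and $\lambda=\Lambda'(q)$. Under the measure tilted by $F_0$,
\[
\E_\lambda F_0=q+O(1/n),\qquad\PP_\lambda(Z>u)\le Ce^{-cu^2}\quad(u\ge0).
\]
\end{lemma}
\begin{proof}
We combine Gaussian integration by parts with a variance bound, as in \cite{hachem,rubio}. The tilt adds a term of leading order, but the equations close if $v$ and $z$ are treated together. Put
\[
V=[v,z],\qquad V_0=[v_0,0],\qquad
J=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and note that $\Omega J^t=J\Omega$. By \eqref{res},
\begin{equation}\label{lin}
V-V_0=R(k_0\Id-S)V+RVJ .
\end{equation}
The differentials with respect to $S$, in a direction $H$, are
\begin{gather*}
dQ=-QHQ,\qquad d\|v\|^2=-\tr(HV\Omega V^*),\\
dV=-QHV-Q^2HVJ,\qquad dV^*=-V^*HQ-J^tV^*HQ^2 .
\end{gather*}

Write $\av{\cdot}=\E_\lambda[\,\cdot\mid\cG]$. For small $\lambda$ we have $\PP_\lambda(\cG^c)\le e^{Cn|\lambda|}\PP(\cG^c)\le Ce^{-cn}$. A scalar function that is $C$-Lipschitz on $\cG$ has a Lipschitz extension to the whole space. So \eqref{BE} gives
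\begin{equation}\label{fact}
\av{f_1f_2}=\av{f_1}\av{f_2}+O(1/n)
\end{equation}
for any two such functions.

Let $A$ be one of the matrix functions of $S$ used below, normalized so that its deterministic factor has norm at most one. Its differential has the form $dA=\sum_mA_mHA_m'$. Apply $\E[X_{il}f]=\frac1n\E[\partial f/\partial\bar X_{il}]$ to $f=\chi e^{n\lambda F_0}A_{ji}\bar X_{jl}$ and sum over $i,j,l$. Since $\sum_l\bar X_{jl}\,\partial S/\partial\bar X_{il}=Se_je_i^t$, we obtain
\begin{equation}\label{ibp}
\av{\tr AS}=\av{\tr A}+\frac1n\sum_m\av{\tr(A_mS)\tr A_m'}-\lambda\av{\tr(SAV\Omega V^*)}+O(e^{-cn}).
\end{equation}
The error accounts for $\cG'\setminus\cG$, where all integrands are bounded by a fixed power of $n$.

\emph{Step 1: traces.}
Let $\hat k=1-\av{\tr_nQS}$ and $\hat\omega=1+\av{\tr_nQ^2S}$. For deterministic $B$, take $A=QB/n$ and $A=Q^2B/n$. The term containing $\lambda$ is then $O(\|B\|/n)$, and \eqref{fact} gives
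\begin{align}
\av{\tr_nBSQ}&=\hat k\av{\tr_nBQ}+O(\|B\|/n),\label{t1}\\
\av{\tr_nBSQ^2}&=\hat k\av{\tr_nBQ^2}-(\hat\omega-1)\av{\tr_nBQ}+O(\|B\|/n).\label{t2}
\end{align}
For $B=\Id$, \eqref{t1} reads $\hat k(1+\av{\tr_nQ})=1+O(1/n)$, so $\hat k\ge c$. Put $\hat R=(\hat k\Id+T)^\flat$. The identity $Q-\hat R=\hat R(\hat k\Id-S)Q$ and \eqref{t1} give $\av{\tr_nBQ}=\tr_nB\hat R+O(\|B\|/n)$. Consequently,
\[
\hat k+\hat k\tr_n(\hat k\Id+T)^{-1}=1+O(1/n).
\]
The left side has slope at least one in $\hat k>0$ and equals $1$ at $k_0$. Hence $\hat k=k_0+O(1/n)$.

Next, $Q^2=RQ+R(k_0\Id-S)Q^2$ and \eqref{t2} give $\av{\tr_nBQ^2}=\hat\omega\tr_nBR^2+O(\|B\|/n)$. For $B=\Id$, \eqref{t2} now reads $\hat\omega-1=g_2\hat\omega+O(1/n)$. Since $\bar q=1/(1-g_2)$, we have $\hat\omega=\bar q+O(1/n)$. In summary,
\begin{equation}\label{traces}
\av{\tr_nBQ}=\tr_nBR+O(\|B\|/n),\qquad\av{\tr_nBQ^2}=\bar q\tr_nBR^2+O(\|B\|/n).
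\end{equation}
Because $\tr P=\tr QS+O(1)$, we also have $\av\Delta=O(1)$. Extend $\Delta$ from $\cG'$ to a $C\sqrt n$-Lipschitz function $\tilde\Delta$ with values in $[-n,n]$. Then $\E_\lambda\tilde\Delta=O(1)$ and $Z\le1+|\tilde\Delta|$. The claim about $Z$ follows from \eqref{BE}.

\emph{Step 2: a closed $2\times2$ equation.}
Define
\begin{gather*}
W=\av{V^*SV},\qquad G(B)=\av{V^*BV},\qquad K_0=k_0\Id-(\bar q-1)J,\\
K=K_0-\lambda\Omega W,\qquad E=K-J-k_0\Id=-\bar qJ-\lambda\Omega W .
\end{gather*}
In \eqref{ibp}, take $A=Ve_jy^*$ for a deterministic unit vector $y$, and then $A=Ve_je_i^tV^*B$, with $i,j\in\{1,2\}$. By \eqref{fact} and Step 1,
\begin{align}
\av{SV}&=\av VK+O(1/n),\label{s1}\\
\av{V^*BSV}&=G(B)K-\big(\tr_n(BR)\Id+\bar q\tr_n(BR^2)J^t\big)W+O(\|B\|/n).\label{s2}
\end{align}
The error in \eqref{s1} holds in norm, since it is uniform in $y$.

Let $r_j=1/(k_0+T_j)$. The matrix $(k_0\Id+T)^{-1}-R$ is positive semidefinite with trace $O(1)$. The ordered eigenvalues of $R$ therefore differ from the $r_j$ by $O(1)$ in $\ell^1$. A direct computation gives
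\begin{equation}\label{K0}
K_0^{-1}=\Id+\frac1n\sum_jr_j(\Id+\bar qr_jJ).
\end{equation}
Taking $B=\Id$ in \eqref{s2} and multiplying by $\Omega$ now gives $K_0^{-1}\Omega W=\Omega G(\Id)K+O(1/n)$. Multiplication by $\lambda K^{-1}$ on the right yields
\begin{equation}\label{KG}
K^{-1}-K_0^{-1}=\lambda\Omega G(\Id)+O(|\lambda|/n).
\end{equation}
On the other hand, inserting \eqref{s1} and \eqref{s2} into \eqref{lin} gives
\begin{align*}
\av V+R\av VE&=V_0+O(1/n),\\
G(B)+G(BR)E&=\av V^*BV_0+\big(\tr_n(BR^2)\Id+\bar q\tr_n(BR^3)J^t\big)W+O(\|B\|/n).
\end{align*}
Since $E^2=O(|\lambda|)$, we have $\|E^m\|\le C(k_0/2)^m$, while $\|R\|\le1/k_0$. Both equations can thus be iterated, the second with $B=R^m$, and the errors are summable. With $\mathsf V(K)=\sum_{m\ge0}R^mV_0(-E)^m$, we get $\av V=\mathsf V(K)+O(1/n)$ and
\[
G(\Id)=\mathsf V(K)^*\mathsf V(K)+\frac1n\sum_jr_j^2(\Id+\bar qr_jJ^t)W(\Id+r_jE)^{-1}+O(1/n).
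\]
By the resolvent identity, $\lambda\Omega$ times the $j$th summand equals $r_j(\Id+r_jE)^{-1}-r_j(\Id+\bar qr_jJ)$. Combining this with \eqref{K0} and \eqref{KG}, we arrive at
\begin{equation}\label{closed}
\Psi(K):=K^{-1}-\ell'(K-J)-\lambda\Omega\mathsf V(K)^*\mathsf V(K)=O(|\lambda|/n),
\end{equation}
where $\ell'(K-J)=\Id+\frac1n\sum_j(T_j\Id+K-J)^{-1}$.

\emph{Step 3: an exact solution.}
Let $(k,\theta)$ be the stationary point of Lemma~\ref{lem:exp} for $s=1/q$. Write $f'_e=(f')_e$ and $f'_o=(f')_o$, and set
\[
\omega=\frac q{\psi_o},\qquad D=k^2-\theta+\frac\theta\omega,\qquad
K_\star=\begin{pmatrix}k&1-\omega\\-\theta/\omega&k\end{pmatrix}.
\]
Then $\det K_\star=D$ and $K_\star=K_0+O(|\lambda|)$. The stationarity conditions and the relation $\lambda=-s^2\cA_s$ read
\begin{equation}\label{stat}
D\ell'_e=k+\frac{\theta\psi'_o}{2q},\qquad D\ell'_o=-1+\frac{\psi'_e+\psi_o}{2q},\qquad\lambda=\frac\theta{\omega qD}.
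\end{equation}
The matrix $N_\star=K_\star-J-k\Id$ has square $\theta\Id$. Hence $f(K_\star-J)=f_e\Id+f_oN_\star$ for analytic $f$. In particular, $\mathsf V(K_\star)=[v_e,-\omega v_o]$, where $v_e$ and $v_o$ are formed from the function $v(x)$ in \eqref{dd}. That identity also gives
\[
2v_e^*v_e=\psi'_e+\psi_o,\qquad2v_e^*v_o=\psi'_o,\qquad2\theta v_o^*v_o=\psi'_e-\psi_o .
\]
It follows that
\[
D\Psi(K_\star)=\begin{pmatrix}k&\omega-1\\\frac\theta\omega&k\end{pmatrix}
-D\begin{pmatrix}\ell'_e&-\omega\ell'_o\\-\frac\theta\omega\ell'_o&\ell'_e\end{pmatrix}
-\frac1{2q}\begin{pmatrix}-\theta\psi'_o&\omega(\psi'_e-\psi_o)\\\frac\theta\omega(\psi'_e+\psi_o)&-\theta\psi'_o\end{pmatrix}.
\]
Every entry vanishes, by \eqref{stat} and $\omega\psi_o=q$.

\emph{Step 4: stability.}
At $K_0$, the differential of $K\mapsto K^{-1}-\ell'(K-J)$ is
\[
H\mapsto-K_0^{-1}HK_0^{-1}+\frac1n\sum_jr_j^2(\Id+\bar qr_jJ)H(\Id+\bar qr_jJ).
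\]
This is $-(1-g_2)k_0^{-2}H$ plus a combination of $JH$, $HJ$ and $JHJ$ with bounded coefficients. The latter map is nilpotent, so the differential has an inverse of norm $O(1)$. Near $K_0$, the second derivative is $O(1)$ and the last term of $\Psi$ is $O(|\lambda|)$-Lipschitz. Hence $\|K-K_\star\|\le C\|\Psi(K)-\Psi(K_\star)\|$, which is $O(|\lambda|/n)$ by \eqref{closed}.

The $(2,1)$ entry of \eqref{KG} now gives
\[
\lambda\av{\|v\|^2}=\frac{\theta}{\omega D}+O(|\lambda|/n)=\lambda q+O(|\lambda|/n).
\]
This proves the lemma for $\lambda\ne0$. The case $\lambda=0$ follows by continuity.
\end{proof}

\subsection*{4) Third ingredient: from tilted means to tails}
The next lemma combines Cram\'er's change of measure \cite{petrov} with the Malliavin--Stein method \cite{np}. Division by the Stein kernel is in the spirit of \cite{nv}. A different route to relative error bounds, in the Gaussian range, is given in \cite{fk}. From now on, $\eta=|q-\bar q|+n^{-1/2}$.

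\begin{lemma}\label{lem:cramer}
Let $F$ be regular. Suppose that, for all $|q-\bar q|\le c$ and $\lambda=\Lambda'(q)$,
\begin{equation}\label{hyp}
\log\E e^{n\lambda F}=n(\lambda q-\Lambda(q))+O(\eta),\qquad\E_\lambda F=q+O(\eta/\sqrt n),
\end{equation}
where the tilt is by $F$. Then, after decreasing $c$,
\[
\PP(F\ge q)=\Phi(-w(q))(1+O(\eta)),\qquad\PP(F\le q)=\Phi(w(q))(1+O(\eta)).
\]
\end{lemma}
\begin{proof}
We prove the first formula for $q\ge\bar q$. The second, for $q\le\bar q$, is symmetric. The remaining cases follow by taking complements and one-sided limits in $q$.

Let $X'$ be an independent copy of $X$, and put
\[
\mathcal U(X)=\int_0^1\E'\,(\nabla F)\big(aX+\sqrt{1-a^2}X'\big)\,da,\qquad\Theta=\tfrac12\,\mathcal U\cdot\nabla F .
\]
Both are bounded by $C$ and $C$-Lipschitz. The Gaussian covariance identity \cite[Theorem~2.9.1]{np} states that $\operatorname{Cov}(F,g)=\frac1{2n}\E[\mathcal U\cdot\nabla g]$ for Lipschitz $g$. Applied to $e^{n\lambda F}$, it gives $\E_\lambda F-\E F=\lambda\E_\lambda\Theta$. Applied to $ge^{n\lambda F}$, with $g$ bounded and Lipschitz, it then gives
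\begin{equation}\label{stein}
\E_\lambda\big[\big(F-\E_\lambda F-\lambda(\Theta-\E_\lambda\Theta)\big)g\big]=\frac1{2n}\E_\lambda[\mathcal U\cdot\nabla g].
\end{equation}
Let $\varsigma^2=1/\Lambda''(\bar q)$. Using \eqref{hyp} at $\bar q$ and at $\bar q+n^{-1/2}$ shows that $\E_\lambda\Theta=\varsigma^2+O(n^{-1/2})$ at the latter point. By \eqref{BE}, $\partial_\lambda\E_\lambda\Theta=n\operatorname{Cov}_\lambda(F,\Theta)=O(1)$. Hence, for every $q$ in the range,
\begin{equation}\label{theta}
\E_\lambda(\Theta-\varsigma^2)^2\le C\eta^2,\qquad\PP_\lambda(\Theta<\varsigma^2/2)\le C/n .
\end{equation}

Put $Y=\sqrt n(F-q)/\varsigma$, so that $\E_\lambda Y^2\le C$, and let $\Theta_+=\max(\Theta,\varsigma^2/2)$. For a bounded Lipschitz function $f$, take $g=\varsigma\sqrt nf(Y)/\Theta_+$ in \eqref{stein}. By \eqref{hyp} and \eqref{BE}, the left side is $\E_\lambda[\varsigma^2Yf(Y)/\Theta_+]+O(\eta\|f\|_\infty)$. The right side is $\E_\lambda[f'(Y)\Theta/\Theta_+]+O(\|f\|_\infty/\sqrt n)$. At a corner of $f$, either one-sided derivative may be used, because $\nabla Y=0$ almost everywhere on a level set of $Y$. With \eqref{theta}, we obtain
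\begin{equation}\label{st2}
|\E_\lambda[f'(Y)-Yf(Y)]|\le C\eta\|f\|_\infty+C\|f'\|_\infty/n .
\end{equation}

Let $\xi=\sqrt n\lambda\varsigma\ge0$, $h(y)=e^{-\xi y}1_{y\ge0}$ and $\mu(x)=e^{x^2/2}\Phi(-x)$. On $[0,\infty)$, the function $\mu$ decreases, $x\mu(x)$ increases to $1/\sqrt{2\pi}$, and $\mu(x)\ge c/(1+x)$. The equation $f'-yf=h-\mu(\xi)$ is solved by
\[
\frac{f(y)}{\sqrt{2\pi}}=\begin{cases}-\mu(\xi)\mu(-y),&y\le0,\\ \mu(\xi)\mu(y)-e^{-\xi y}\mu(y+\xi),&y\ge0.\end{cases}
\]
This solution satisfies $|f(y)|\le\sqrt{2\pi}\min\{\mu(\xi),\mu(|y|)\}$, and hence $|f'|\le2$. Since $\eta\mu(\xi)\ge c/\sqrt n$, \eqref{st2} gives $\E_\lambda h(Y)=\mu(\xi)(1+O(\eta))$. Therefore
\[
\PP(F\ge q)=e^{-n\lambda q}\,\E e^{n\lambda F}\;\E_\lambda h(Y)=e^{-n\Lambda(q)}\mu(\xi)(1+O(\eta)).
\]
Taylor's formula gives $\xi=w(q)(1+O(\eta))$. By the monotonicity of $\mu$ and of $x\mu(x)$, this implies $\mu(\xi)=\mu(w(q))(1+O(\eta))$. Finally, $e^{-n\Lambda(q)}\mu(w(q))=\Phi(-w(q))$.
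\end{proof}

\subsection*{5) Completion of the proof}
The derivative of $\log\E e^{n\lambda F_0}$ with respect to $\lambda$ is $n\E_\lambda F_0$, and that of $\lambda q-\Lambda(q)$ is $q$. Integrating Lemma~\ref{lem:mean} shows that $F_0$ satisfies \eqref{hyp}.

Let $C_1$ be twice the constant in Lemma~\ref{lem:cond}, and put $F_\pm=F_0\pm C_1Z/n$. These functions are regular. Under the measure tilted by $F_0$, Lemma~\ref{lem:mean} gives $\E_\lambda e^{\pm\lambda C_1Z}=1+O(|\lambda|)$. It also shows that the density $\Upsilon=e^{\pm\lambda C_1Z}/\E_\lambda e^{\pm\lambda C_1Z}$ has variance $O(\lambda^2)$. The mean of $F_\pm$ under its own tilt is thus
\[
\E_\lambda F_0+\operatorname{Cov}_\lambda(F_0,\Upsilon)\pm\frac{C_1}n\E_\lambda[Z\Upsilon]=q+O\Big(\frac1n+\frac{|\lambda|}{\sqrt n}\Big).
\]
So $F_\pm$ also satisfy \eqref{hyp}, and Lemma~\ref{lem:cramer} applies to all three functions.

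By Lemma~\ref{lem:good} and Lemma~\ref{lem:mean} with $\lambda=0$, the event $\cG\cap\{|\Delta|\le\sqrt n\}$ has probability at least $1-Ce^{-cn}$. On it, $F_0=\|v\|^2$ and $1+|\Delta|<2Z$. Averaging Lemma~\ref{lem:cond} over $S$ gives
\[
\int_0^\infty\PP\Big(F_-\ge q+\frac{C_1u}n\Big)e^{-u}du-Ce^{-cn}\le\PP(\hat q\ge q)
\le\int_0^\infty\PP\Big(F_+\ge q-\frac{C_1u}n\Big)e^{-u}du+Ce^{-cn}.
\]
We have $|w'|\le C\sqrt n$ and $|\frac d{dx}\log\Phi(-x)|\le1+|x|$. For $0\le u\le c_1n$, with $c_1$ small, Lemma~\ref{lem:cramer} therefore yields
\[
\PP\big(F_\pm\ge q\mp C_1u/n\big)=\Phi(-w(q))\exp\big\{O\big((1+u)(\eta+u/n)\big)\big\}.
\]
If $c_1$ and $\eta$ are small, the exponent has modulus at most $(1+u)/2$. Integration then gives
\[
\PP(\hat q\ge q)=\Phi(-w(q))(1+O(\eta))+O(e^{-cn}).
\]
Since $\Phi(-w(q))\ge cn^{-1/2}e^{-Cn(q-\bar q)^2}$, the last term is absorbed in the relative error once $|q-\bar q|$ is below a small constant. The lower tail of $\hat q$ is treated in the same way. For $\DL$, we use that $1/\DL=F_0$ on $\cG$. Setting $q=1/s$ proves Theorem~\ref{th:main}. \hfill$\square$

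\section*{Appendix C\\Proofs of Corollary \ref{cor} and Theorem \ref{th:coupling}}
Let $s=\bar s\pm\sigma x/\sqrt n$ with $0\le x\le n^{1/6}$. By Lemma~\ref{lem:exp},
\[
\sqrt{2n\cI(s)}=x\pm\frac{\sigma^3\cI'''(\bar s)}{6}\frac{x^2}{\sqrt n}+O\Big(\frac{x^3}n\Big).
\]
For $x\ge0$, the derivative of $-\log\Phi(-x)$ lies in $[x,1+x]$. Theorem~\ref{th:main} then gives the first claim of the corollary. The Berry--Esseen bound follows for $|x|\le n^{1/6}$ because $(1+|x|^3)\Phi(-|x|)$ is bounded, and for larger $|x|$ by monotonicity.

Suppose now that $|\sigma^3\cI'''(\bar s)|\ge a>0$. For large $n$ and $1\le x\le n^{1/6}$, the same expansion shows that the logarithm of the ratio has modulus at least $(ax^3/12-C(1+x))/\sqrt n$. Taking $x$ to be a large constant, and then $x=n^{1/6}$, proves the last two claims.

For Theorem~\ref{th:coupling}, note that on $\cG$,
\[
|\DL/\SNR-1|=|\hat q-\|v\|^2|\,/\,\|v\|^2\le C\,|\hat q-\|v\|^2|.
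\]
Lemma~\ref{lem:mean} with $\lambda=0$ gives $\PP(\cG\cap\{|\Delta|>u\})\le Ce^{-cu^2}$. Together with Lemmas~\ref{lem:good} and \ref{lem:cond}, this bounds the probability in the theorem by $Ce^{-cu}+Ce^{-cn}$. Small values of $n$ are covered by enlarging $C$. \hfill$\square$

\section*{Appendix D\\Proof of Proposition \ref{prop}}
Here $\beta=1/2$ and $\alpha=3/2$. Since $v$ minimizes $v^*Mv$ subject to $\so^*v=1$, we have $\alpha/\DL\le v^*Mv\le\so^*S\so+\alpha$. The variable $n\so^*S\so$ is a sum of $n$ independent standard exponential variables, so $\E e^{n\so^*S\so/2}=2^n$. Markov's inequality gives the bound for $\DL$.

For the RTE, put $a=\sqrt s/4$ and $r=a/8$. Choose a unit vector $y=\sqrt{1-a^2}\,\so+ay'$ with $y'\perp\so$. Consider the event that, for each $i\le4$, the snapshot $\mathbf x_i$ is a multiple of a vector $y_i$ with $y_i-y\perp y$ and $\|y_i-y\|\le r$. The squared sine of the angle between $\mathbf x_i$ and $\mathbb Cy$ has law $\mathrm{Beta}(N-1,1)$. The event therefore has probability
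\[
\Big(\frac{r^2}{1+r^2}\Big)^{4(N-1)}\ge(s/1025)^{8n-4}.
\]
Condition on this event. The law of the snapshots remains invariant under the unitary maps that fix $y$. The span of $y,\mathbf x_1,\dots,\mathbf x_n$ is thus the sum of $\mathbb Cy$ and a uniformly distributed $n$-dimensional subspace of $y^\perp$. The squared distance from $\so$ to this span is $a^2B$, where $0\le B\le1$ and $\E B=(n-1)/(2n-1)\ge1/3$. Hence $B\ge1/4$ with conditional probability at least $1/9$.

When $B\ge1/4$, there is a vector $\mathbf u'$ orthogonal to all snapshots, with $\so^*\mathbf u'=1$ and $\|\mathbf u'\|^2\le4/a^2$. By minimality, the RTE beamformer $\mathbf u$ satisfies $\mathbf u^*\Ch\mathbf u\le4\rho/a^2$.

Write the first four terms of \eqref{rte} as $d_iy_iy_i^*$. The matrix $\Ch^{-1/2}[\sqrt{d_1}y_1,\dots,\sqrt{d_4}y_4]$ has spectral norm at most $1$ and squared Frobenius norm $4\beta=2$. Its squared Frobenius distance from every rank-one matrix is thus at least $1$. Replacing each $y_i$ by $y$ produces a rank-one matrix, and $\Ch\succeq\rho\Id$, so $1\le r^2\sum_{i\le4}d_i/\rho$. Consequently,
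\[
\min_{i\le4}|y_i^*\mathbf u|^2\le\frac{\mathbf u^*\Ch\mathbf u}{\sum_{i\le4}d_i}\le\frac{4r^2}{a^2}=\frac1{16}.
\]
Since $\so^*\mathbf u=1$, it follows that $\frac34\le\sqrt{1-a^2}\le\frac14+(a+r)\|\mathbf u\|$. Hence $\|\mathbf u\|\ge1/(4a)$, which means $\SNR=\|\mathbf u\|^{-2}\le s$. This occurs with probability at least $\frac19(s/1025)^{8n-4}\ge(s/1025)^{8n}$. \hfill$\square$

\end{document}
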